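# Sample-Free Gradients of Probabilistic Programs that Converge to the Exact Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeGAS is a closed-form Gaussian-mixture semantics for loop-free probabilistic programs that is differentiable in the program parameters. Its limit is a moment-matching approximation, and its gradients can have the wrong sign however small the smoothing. We construct a closed-form Gaussian-mixture semantics for the same language that is real-analytic in the parameters and converges to the *exact* semantics, exponentially fast in a precision index. Outside a proper algebraic set of parameters, the derivatives of every order also converge, at a rate independent of the order. Products, discrete variables, degenerate guards and regular observations of continuous variables are allowed. For programs with $T$ guards and no products, accuracy $\eta$ takes $O(\log^{2T}(1/\eta))$ components, while any Gaussian mixture may need $\Omega(\log^{3T/2}(1/\eta))$. With products, a power of $1/\eta$ is sufficient and, in general, necessary. Analyticity and convergence in distribution extend to almost surely terminating loops.

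## 1 Introduction

A probabilistic program with free parameters describes a family of distributions. Fitting it to data, or tuning it to meet a specification, is an optimization problem over that family. Gradients for this problem are usually estimated by sampling, which is delicate when control flow depends on continuous variables.

Randone, Doz, Tribastone and Bortolussi [1] avoid sampling. Their semantics, DeGAS, propagates a Gaussian mixture (GM) through the program in closed form. Their main theorem states that the output density and the path probabilities are differentiable in the parameters. A second theorem states that, as the smoothing vanishes, the output converges in distribution to the second-order Gaussian approximation (SOGA) of [2]. Neither result relates the computed gradient to the true one. In fact, the two can have opposite signs on a program with two assignments (Example 1).

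This leads to a question: *can a closed-form, differentiable GM semantics recover the derivatives of the exact semantics?* We show that it can. We replace moment matching by a rule that multiplies the current mixture by a sum of Gaussian bumps, whose widths shrink geometrically towards the boundary of the guard. The resulting semantics $[\![\cdot]\!]^L$ depends on an integer precision $L$ and compares with DeGAS as follows.

| | DeGAS [1] | This paper |
|---|---|---|
| Dependence on parameters | differentiable | real-analytic |
| Limit | SOGA | exact semantics |
| Rate | none stated | $e^{-cL}$ |
| Convergence of derivatives | none stated | all orders, off an algebraic set |
| Unbounded loops | excluded | analyticity, convergence in distribution |

The main difficulty is the convergence of derivatives. A smoothed guard has a slope exponentially large in $L$, and guards may be singular, tangent to one another or identically zero. Using resolution of singularities, we show that the derivatives of expectations nevertheless grow at most polynomially in $L$. Interpolation then transfers the exponential convergence of values to all derivatives.

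*Structure of the paper.* Earlier work is discussed in Section 2. Section 3 defines the language and the semantics, Section 4 states the main results, and Section 5 bounds the number of components. Section 6 lists open problems. The proofs are in the Appendix.

## 2 Related Work

The closest works are DeGAS [1] and the Gaussian semantics of [2]. The latter converges to the exact semantics, under suitable conditions, as more moments are matched. Above order two, however, matching requires solving polynomial systems with no known closed-form solution. The result also concerns distributions and not their parameter derivatives.

Program smoothing goes back to [3], and the shifting of thresholds to preserve discrete events appears in [4] and [1]. Khajwal, Ong and Wagner [5,6] prove uniform convergence of sigmoid-smoothed objectives and of their gradients. Their gradient result assumes that parameters enter through a diffeomorphic reparameterization and that guards are almost everywhere nonzero. It needs no exceptional set, and the objective is evaluated by sampling. For polynomial programs we drop both assumptions, treat all orders with a rate, and evaluate in closed form.

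Our update rules draw on Gaussian-sum filtering [7]. Replacing an indicator by a Gaussian sum is used for quantized measurements in [8]. Li, Liu and Moitra [9, Theorem B.3] approximate the indicator of an interval by $O(\log^2(1/\eta))$ Gaussians with positive coefficients. Our Lemma 1 is a variant of that result with the scale-invariant derivative bounds that we need. Our product rule is similar to the slicing of [10]. Total-variation bounds for mixture propagation through noisy dynamical systems are given in [11]. To our knowledge, none of these works proves convergence of parameter derivatives.

Lower bounds on mixture size are known for location mixtures [12]. The recent paper [13] studies sharp rates for Gaussian sums on the line, including lower bounds for signed sums. We therefore claim no priority for the one-dimensional order in Theorem 4(ii), whose proof adapts the zero-counting argument of [14]. The use of resolution of singularities to study integrals is classical [15].

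## 3 Syntax and Semantics

*Notation.* In any dimension, $\gamma$ is the standard Gaussian density and $N_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$. We write $\mathcal H^k$ for Hausdorff measure. A GM has nonnegative weights and may have degenerate components. The bounded-Lipschitz distance
$$d(\mu,\nu)=\sup\Big\{\int\varphi\,d(\mu-\nu):\ |\varphi|\le1,\ \mathrm{Lip}(\varphi)\le1\Big\}$$
metrizes convergence in distribution. A function is *admissible* if it is smooth and each of its derivatives, including the zeroth, has polynomial growth.

### 3.1 Syntax

We use the language of [1], with variables $x\in\mathbb R^n$ and parameters $\theta$ in a semialgebraic set $U\subseteq\mathbb R^p$, such as a product of intervals:
$$P::=\texttt{skip}\mid x_i:=e\mid x_i\sim gm(\pi,\mu,\sigma)\mid \texttt{if } b\ \{P\}\texttt{ else }\{P\}\mid\texttt{observe } b\mid P;P .$$
An expression $e$ is affine or is a product $x_jx_k$. A predicate $b$ is *true*, *false* or $x_i\bowtie a$ with $\bowtie\in\{<,\le,==,\ge,>\}$. Equalities occur only in observations. Every constant may be a polynomial in $\theta$, provided that each $\pi$ is a probability vector on $U$. Standard deviations may vanish.

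In [1], an equality on a path is read as an event if the variable is classified as discrete, and as a *density observation* otherwise. We allow any classification that does not depend on $\theta$. An event $x_i==a$ abbreviates the two observations $x_i\ge a$ and $x_i\le a$. The predicates *true* and *false* are resolved by keeping or discarding the path.

### 3.2 Semantics

*Exact semantics.* We write the exact semantics of [1,16] in integral form. A *trace* $t$ is a control-flow path together with a choice of component at each random assignment. Let $\pi_t(\theta)$ be the product of the chosen weights. Collect the standard Gaussian initial state and the standard Gaussian draws along $t$ in $z\in\mathbb R^m$. Symbolic execution of $t$ yields the following polynomials in $(\theta,z)$:

- the final state $X$;
- guards $g_j$, subject to $g_j\bowtie_j0$ with $\bowtie_j\in\{>,\ge\}$;
- the residuals $h=(h_1,\dots,h_r)$ of the density observations.

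Call $\theta\in U$ *regular* if, for every trace, $\Delta=\det(D_zh\,D_zh^{\top})$ is positive wherever $h(\theta,z)=0$. For regular $\theta$, the coarea formula defines the density observation by the measure
$$M_\theta(dz)=\gamma(z)\,\Delta^{-1/2}\,\mathcal H^{m-r}(dz)\quad\text{on }\{h(\theta,\cdot)=0\}.$$
If $r=0$, then $M_\theta=\gamma\,dz$. Without density observations every $\theta$ is regular. With them, Sard's theorem shows that a given $\theta$ is regular for almost all observed values.

Set
$$I_t(\theta;\varphi)=\int\varphi(X)\prod_j\mathbf 1[g_j\bowtie_j0]\,dM_\theta,\qquad E(\theta;\varphi)=\frac{\sum_t\pi_tI_t(\theta;\varphi)}{\sum_t\pi_tI_t(\theta;1)} .$$
The integrals are finite by Lemma 2(a). We call $\pi_tI_t(\theta;1)$ the *mass* of $t$. Path probabilities are finite sums of masses. A parameter is *valid* if it is regular and the total mass is positive. The exact posterior $[\![P(\theta)]\!]$ is then the distribution with expectations $E(\theta;\varphi)$.

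*Smoothing of predicates.* For an integer $L\ge1$, fix the scales
$$\delta=e^{-L},\qquad\varepsilon=\delta^2,\qquad\tau=\delta^3,\qquad\lambda=\delta^4,$$
and the grid $\Lambda=\lambda\mathbb Z\cap[-1/\delta,1/\delta]$. Define
$$\psi(y)=e^{-6L(y-1)^2},\qquad S(x)=\sum_{|k|\le6L(L+2)}\psi\big(xe^{k/(6L)}\big),\qquad s(x)=\frac{S(x)}{S(1)} .$$
The smoothed indicators of $x>0$ and $x\ge0$ are
$$s_>(x)=s(x-\delta),\qquad s_\ge(x)=s(x+\delta).$$
Each is a positive combination of $B_L=12L(L+2)+1$ Gaussian bumps.

Multiplication by a bump preserves Gaussians. For positive semidefinite $\Sigma$, $b>0$ and $v=\Sigma_{ii}+b^2$, the Kalman update is the identity of measures
$$e^{-\frac{(x_i-a)^2}{2b^2}}\,\mathcal N(\mu,\Sigma)=\frac b{\sqrt v}\,e^{-\frac{(\mu_i-a)^2}{2v}}\ \mathcal N\Big(\mu+\frac{a-\mu_i}{v}\Sigma e_i,\ \Sigma-\frac{\Sigma e_ie_i^\top\Sigma}{v}\Big).\tag{1}$$

*The semantics $[\![\cdot]\!]^L$.* Each node acts on an unnormalized GM.

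- The entry node returns $\mathcal N(0,I_n)$.
- Affine assignments, random assignments and `skip` act exactly.
- A branch or observation requiring $g\bowtie0$, where $g=\pm(x_i-a)$, multiplies the mixture by $s_{\bowtie}(g)$.
- A density observation $x_i==a$ multiplies it by $N_\varepsilon(x_i-a)$.
- A product $x_i:=x_jx_k$ returns a sum over $u\in\Lambda$. The term for $u$ is obtained by multiplying by $\lambda N_\tau(x_j-u)$ and then performing the affine assignment $x_i:=ux_k$.
- The exit node adds $\varepsilon^2I_n$ to every covariance matrix.

Summing over paths and normalizing gives $[\![P(\theta)]\!]^L$. We write $I_t^L$ and $E^L$ for the counterparts of $I_t$ and $E$. All operations are affine maps or instances of (1), so automatic differentiation applies directly.

**Example 1.** Let $x$ be standard Gaussian, and consider the program $y:=x\cdot x;\ y:=y+\theta$ with loss $\mathbb E[y^4]$. Put $a=1+\theta$. For every value of its smoothing parameter, DeGAS gives $y\sim\mathcal N(a,2)$, and hence the derivative $4(a^3+6a)$. Since $x^2$ has third central moment $8$, the exact derivative is $4(a^3+6a+8)$. The two have opposite signs for all $-2<\theta<-1$. So no choice of smoothing makes DeGAS satisfy Theorem 2 below.

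## 4 Properties of $[\![\cdot]\!]^L$

*Differentiability.* The new semantics retains the guarantee of [1, Theorem 1] in a stronger form.

**Theorem 1.** *For every program and every $L$, the weights, means and covariances of the unnormalized output are real-analytic in $\theta\in\mathbb R^p$, and every covariance is at least $\varepsilon^2I_n$. Path probabilities are therefore real-analytic. The density of $[\![P(\theta)]\!]^L$ is jointly real-analytic in $(x,\theta)$ at every $\theta\in U$ for which some $\pi_t(\theta)>0$, and in particular at every valid $\theta$.*

*Convergence.* The next theorem is our main result.

**Theorem 2.** *Let $P$ be a program.*

*(i) For every valid $\theta$ there are $C,c>0$ such that, for all $L$,*
$$d\big([\![P(\theta)]\!]^L,[\![P(\theta)]\!]\big)\le Ce^{-cL}.$$

*(ii) There is a proper algebraic subset $Z\subset\mathbb R^p$ with the following property. For every valid $\theta_0\notin Z$ there are a compact neighbourhood $K$ of valid parameters and $c>0$ such that, for every admissible $\varphi$, the function $E(\cdot\,;\varphi)$ is $C^\infty$ on $K$ and*
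$$\max_{|\alpha|\le k}\ \sup_{\theta\in K}\big|\partial_\theta^\alpha E^L(\theta;\varphi)-\partial_\theta^\alpha E(\theta;\varphi)\big|\le C_{k,\varphi}\,e^{-cL}\qquad\text{for all }k,L .$$
*The same holds for the mass of every trace, and hence for path probabilities.*

An exceptional set is unavoidable: after $x:=0$, the probability of the branch $x<\theta$ jumps at $\theta=0$. The following example explains how the proof handles the other parameters.

**Example 2.** For a single guard $z-\theta>0$, the substitution $z=\theta+v$ moves $\theta$ from the steep function $s$ into the Gaussian density. Now take the four guards $z_1$, $z_2$, $z_1-z_2$ and $z_1-\theta z_2$. As in Whitney's classical example, no family of diffeomorphisms makes their zero lines independent of $\theta$, because their cross-ratio varies. The singular substitution $z=((\theta+v_1)v_2,\ v_2)$ turns the guards into
$$(\theta+v_1)v_2,\qquad v_2,\qquad(\theta-1+v_1)v_2,\qquad v_1v_2 .$$
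For $\theta\ne0,1$ and small $v_1$, each now satisfies $|\partial_\theta g|\le C|g|$. The geometric spacing of the bumps makes $|x\,s'(x)|$ polynomially bounded in $L$, so the same is true of $\partial_\theta s(g)$. Resolution of singularities supplies such coordinates for every program.

*Optimization.* Theorem 2 covers both kinds of objective considered in [1]. The probability of a semialgebraic event, such as a reachability property, is the mean of a flag set by additional tests. For a data point $y$, let $P_y$ be $P$ followed by density observations of $y$. The likelihood of $y$ is the ratio of the total masses of $P_y$ and $P$. Under $[\![\cdot]\!]^L$ this ratio equals the marginal density of the output at $y$, because the exit and observation rules use the same kernel.

**Corollary 1.** *Let $J$ be a smooth function of finitely many masses and admissible expectations of programs, such as a log-likelihood, and let $J^L$ be its counterpart under $[\![\cdot]\!]^L$. Let $\theta^*$ be valid and lie outside the exceptional set for each of these programs.*

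*(i) If $\theta_L\to\theta^*$ and $\nabla J^L(\theta_L)\to0$, then $\nabla J(\theta^*)=0$.*

*(ii) If $\nabla J(\theta^*)=0$ and $\nabla^2J(\theta^*)$ is positive definite, then for large $L$ the function $J^L$ has a unique minimizer in a fixed small ball around $\theta^*$. Its distance from $\theta^*$ is $O(e^{-cL})$.*

*Loops.* Add `while` statements to the language, and define $[\![\cdot]\!]^L$ by keeping the traces that exit within $L$ steps.

**Theorem 3.** *Let $P$ have loops but no density observations. Suppose that at $\theta$ it almost surely exits or fails an observation, and that it exits with positive probability. Then, for large $L$, $[\![P]\!]^L$ is real-analytic at $\theta$ in the sense of Theorem 1, and $[\![P(\theta)]\!]^L\to[\![P(\theta)]\!]$ in distribution.*

Theorem 2(ii) cannot extend to all such programs. Start from $x=0$ and repeat $x:=(x+b)/2$, with fresh fair bits $b$, a geometric number of times. Every dyadic rational in $[0,1)$ then has positive probability, so $\Pr(x<\theta)$ has a dense set of jumps in $[0,1]$.

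## 5 Computational Cost

A trace with $T$ guards and $q$ products generates at most $B_L^T(2e^{5L}+1)^q$ components, and each update of a component takes $O(n^2)$ operations. By Theorem 2, precision $L=O(\log(1/\eta))$ gives accuracy $\eta$ for the distribution and, off $Z$, for any fixed number of derivatives. A fixed program with at most $T$ guards per trace therefore needs
$$O\big(\log^{2T}(1/\eta)\big)\ \text{ components without products},\qquad \eta^{-O(1)}\ \text{ in general}.$$
The implied constants depend on the program and on the parameter. The next theorem shows that no GM semantics can avoid either type of growth.

**Theorem 4.** *Let $\nu$ be a GM with $N$ components and $d(\nu,[\![P]\!])\le\eta$, where $\eta$ is sufficiently small.*

*(i) If $P$ has $T$ variables and observes $x_1>0,\dots,x_T>0$, then $N\ge c_T\log^{3T/2}(1/\eta)$.*

*(ii) For $T=1$ this improves to $N\ge c\log^2(1/\eta)$, which matches the upper bound.*

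*(iii) If $P$ has two variables and is $x_2:=x_1x_1$, then $N\ge c\,\eta^{-1/2}$.*

## 6 Conclusions

A compositional GM semantics can be closed-form and analytic while converging to the exact semantics together with all its parameter derivatives. The results are asymptotic. We have not implemented the semantics, its mixtures are much larger than those of DeGAS, and the constants in Theorem 2 are not explicit. It remains open to close the gap between the exponents $3T/2$ and $2T$ for $T\ge2$, and to identify classes of loops for which derivatives converge.

# Appendix

## A Results from the Literature

**(F1)** [17] Projections of semialgebraic sets are semialgebraic. The boundary of a semialgebraic subset of $\mathbb R^p$ lies in a proper algebraic set. So do the critical values of a smooth semialgebraic map from a semialgebraic manifold to $\mathbb R^p$. A positive continuous semialgebraic function on a closed semialgebraic set is at least $c(1+|x|)^{-b}$ for some $c>0$ and $b\ge1$.

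**(F2)** [18] A semialgebraic set $A\subseteq\mathbb R^m$ of dimension at most $k$ satisfies $\mathcal H^k(A\cap\{|z|\le R\})\le CR^k$. The constant depends only on $m$ and on the number and degrees of the defining polynomials.

**(F3)** [19] For a bounded semialgebraic family $(A_a)$ of sets of dimension at most $k$, the volume $\mathcal H^k(A_a)$ is a polynomial in globally subanalytic functions of $a$ and their logarithms. For small real $a>0$, it is thus a polynomial in $\log a$ whose coefficients are convergent Puiseux series. In particular, if it tends to $0$ as $a\downarrow0$, it is $O(a^c)$ for some $c>0$.

**(F4)** [20,21] Let $F\not\equiv0$ be a polynomial function on a nonsingular irreducible real algebraic variety $V$. There are a nonsingular real algebraic variety $Y$ and a proper regular map $\rho:Y\to V$ that is an isomorphism over $\{F\neq0\}$, with the following properties. The set $\rho^{-1}\{F=0\}$ is a finite union of nonsingular hypersurfaces $D_i$ with normal crossings. Locally, both $F\circ\rho$ and the Jacobian determinant of $\rho$ are a *unit* (a nonvanishing analytic function) times a monomial in local equations of the $D_i$.

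**(F5)** [22] Suppose that $\mathbb R$ can be partitioned into $k+1$ intervals, possibly single points, on each of which a given finite signed measure has one sign. Then the convolution of this measure with a Gaussian density has at most $k$ sign changes.

## B Proofs

Constants $C,c$ never depend on $L$. We write $O(\delta^\infty)$ for a quantity that is $O(\delta^N)$ for every $N$. The letter $W$ denotes a weight $C(1+|z|+|w|)^C$ that may change from line to line, with $w$ omitted when it does not occur. We abbreviate $s_{\bowtie_j}$ to $s_j$.

### B.1 Proof of Theorem 1

The list of components does not depend on $\theta$. Affine and random assignments act polynomially on weights, means and covariances. All updates preserve positive semidefiniteness for every real $\theta$. In (1) we therefore have $v\ge b^2>0$, with $b$ independent of $\theta$, so this update is analytic as well. Induction along each trace gives analyticity of all components.

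The exit rule makes each covariance at least $\varepsilon^2I_n$, so each component density is jointly analytic. The weights generated by $t$ are positive multiples of $\pi_t(\theta)$. On $U$, the normalizing constant is therefore positive as soon as some $\pi_t(\theta)>0$. ∎

### B.2 Proof of Theorem 2

Lemmas 1–4 prove convergence of values, and Lemmas 5 and 6 bound the derivatives.

**Lemma 1.** *For $\bowtie\in\{>,\ge\}$:*

*(a) $|s_{\bowtie}(x)-\mathbf 1[x\bowtie0]|\le C\delta$ if $x=0$ or $2\delta\le|x|\le1/\delta$;*

*(b) $s_>(x)+s_\ge(-x)\le1+C\delta$ for all $x$;*

*(c) $|s_{\bowtie}^{(k)}(x)|\le C_kL^{2+k}(|x|+\delta)^{-k}$ for all $x$ and $k$.*

*Proof.* Put $A=6L$ and $F(y)=\psi(y)-e^{-A}e^{-y}$, so that $F(0)=0$. In the sector $|\arg y|\le1/4$,
$$\operatorname{Re}(y-1)^2\ge\tfrac34|y|^2-2|y|+1\ge\tfrac14|y|^2-1 .$$
Hence $|F(y)|\le CAe^A|y|e^{-|y|/2}$ in this sector, where for $|y|\le1$ we integrate $F'$ from $0$.

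Fix $x>0$. Shifting the contour by $\pm i/4$ bounds the Fourier transform of $u\mapsto F(xe^u)$ at frequency $\xi$ by $CAe^{A-|\xi|/4}$. Poisson summation, as in [23], gives
$$\sum_{k\in\mathbb Z}F(xe^{k/A})=\kappa+O\big(A^2e^{A-\pi A/2}\big)=\kappa+O(\delta),$$
where $\kappa=A\int F(e^u)\,du$ does not depend on $x$.

For positive $y\notin(1/e,2)$ we have $|F(y)|\le CAe^{-A/3}\min(y,1/y)$, since $(1-1/e)^2>1/3$. The absolute values of the corresponding terms sum to $O(A^2e^{-A/3})=O(\delta)$. The remaining terms are nonnegative. If $\delta\le x\le2/\delta$, all of them have $|k|\le A(L+2)$. Moreover, replacing $\psi$ by $F$ in $S$ changes it by $O(L^2e^{-A})$. Thus $S(x)\le\kappa+O(\delta)$ for $x>0$, and $S(x)=\kappa+O(\delta)$ on $[\delta,2/\delta]$.

Since $S(1)\ge1$, we obtain $s\le1+C\delta$ on $(0,\infty)$ and $|s-1|\le C\delta$ on $[\delta,2/\delta]$. For $x\le0$ we have $s(x)\le B_Le^{-A}\le C\delta$. These bounds imply (a) and (b).

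Each term of $S$ is $\psi(ax)$ with $0<a\le e^2/\delta$, and
$$(|x|+\delta)^ka^k|\psi^{(k)}(ax)|\le\sup_y\,(|y|+e^2)^k|\psi^{(k)}(y)|\le C_kL^k .$$
There are $O(L^2)$ terms, and a shift by $\delta$ changes $|x|+\delta$ by a factor of at most $2$. This proves (c). ∎

From now on we fix a trace and drop the index $t$. Let $K$ be either a compact box of regular parameters or a single regular point. In the second case, $\int_K$ means evaluation at that point.

On $\mathbb R^r$ define
$$\omega(y)=\varepsilon^{-r}(1+|y|/\varepsilon)^{-2r-2},$$
with $\omega=N_\varepsilon=1$ when $r=0$. Then $\int\omega\le C$, and $\omega(y)\le\varepsilon$ for $|y|\ge\delta$. Also
$$|\partial^\beta N_\varepsilon(y)|\le C_\beta\,\omega(y)\,(|y|+\varepsilon)^{-|\beta|},\qquad\omega(y+y')\le(1+|y'|/\varepsilon)^{2r+2}\,\omega(y).\tag{2}$$

**Lemma 2.** *For every weight $W$, uniformly in $\theta\in K$:*

*(a) $\int W\,dM_\theta\le C$;*

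*(b) $\int W\omega(h)\gamma\,dz\le C$;*

*(c) if $F$ is smooth and $|F|+|\nabla F|\le BW$, then $\big|\int FN_\varepsilon(h)\gamma\,dz-\int F\,dM_\theta\big|\le CB\varepsilon$.*

*Moreover:*

*(d) for every polynomial $g(\theta,z)$ there is $c>0$, independent of $W$, such that $\int_K\int_{0<|g|<a}W\,dM_\theta\,d\theta\le Ca^c$ for $0<a\le1$.*

*Proof.* Parts (a)–(c) are immediate for $r=0$, so assume $r\ge1$ for them. The polynomial $\Delta+|h|^2$ is positive on $K\times\mathbb R^m$. By (F1),
$$\Delta+|h|^2\ge2c(1+|z|)^{-b}.\tag{3}$$
Applying (F2) on dyadic shells gives
$$\int_{h=y,\ \Delta>0}W\gamma\,d\mathcal H^{m-r}\le C\quad\text{uniformly in }\theta\text{ and }y.\tag{4}$$
Part (a) follows from (3) and (4).

For (b) and (c) we may assume that $L$ is large. Put $R=\delta^{-1/b}$. Let $\chi$ be a smooth cutoff equal to $1$ on $|z|\le R$, supported in $|z|\le2R$, with $|\nabla\chi|\le C$. Inserting $\chi$ into the integrals costs $O(\delta^\infty)$, by the Gaussian tail bound and (a). Restricting to $|h|<\delta$ costs $O(\varepsilon)$. In (c), both errors carry a factor $B$.

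On the remaining region, $|h|^2\le\delta^2$ while $(1+|z|)^{-b}\ge3^{-b}\delta$. So (3) gives $\Delta\ge c(1+|z|)^{-b}$ there. The coarea formula, (4) and $\int\omega\le C$ now prove (b).

For (c), the coarea formula turns the remaining integral into $\int_{|y|<\delta}G(y)N_\varepsilon(y)\,dy$, where
$$G(y)=\int_{h=y}\chi F\gamma\,\Delta^{-1/2}\,d\mathcal H^{m-r}.$$
The function $G$ is smooth, because $\chi$ has compact support and $h$ is a submersion on the region. The vector fields $V_l=Dh^\top(Dh\,Dh^\top)^{-1}e_l$ satisfy $Dh\,V_l=e_l$ and $|V_l|+|\operatorname{div}V_l|\le W$ there. Integration by parts against test functions of $h$ yields
$$\partial_lG(y)=\int_{h=y}\operatorname{div}(\chi F\gamma V_l)\,\Delta^{-1/2}\,d\mathcal H^{m-r}.$$
By (4), $|G|+|\nabla G|\le CB$. The integral therefore equals $G(0)+O(B\varepsilon)$, which proves (c).

For (d), let
$$A_a=\{(\theta,z):\theta\in K,\ h=0,\ 0<|g|<a\}.$$
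By regularity, this set is empty if $r>m$, and otherwise has dimension at most $k=\dim K+m-r$. By (3) and the coarea inequality for the projection onto $\theta$, the integral in (d) is at most $\int_{A_a}W\gamma\,d\mathcal H^k$.

The semialgebraic diffeomorphism $\Theta(\theta,z)=(\theta,z/\sqrt{1+|z|^2})$ maps all the $A_a$ into one bounded set. Its inverse stretches lengths by at most $(1+|z|^2)^{3/2}$, and $\gamma$ absorbs any power of this factor. So the integral is at most $C\,\mathcal H^k(\Theta(A_a))$. These volumes are finite by (F2). They tend to $0$, since the sets decrease to $\emptyset$ as $a\downarrow0$. Now apply (F3). ∎

In Lemmas 3 and 4, $\varphi$ is either admissible or belongs to the unit ball in the definition of $d$. In the latter case all constants are uniform in $\varphi$. Write $\varphi_\varepsilon=\varphi*N_\varepsilon$, and let $q$ be the number of products on the trace.

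**Lemma 3.** *There are polynomials $\hat X,\hat g_j,\hat h$, each differing from $X,g_j,h$ by $\tau$ times a polynomial in $(\theta,z,w,\tau)$, where $w\in\mathbb R^q$, such that*
$$\hat I^L(\theta)=\iint\varphi_\varepsilon(\hat X)\prod_js_j(\hat g_j)\,N_\varepsilon(\hat h)\,\gamma(z)\gamma(w)\,dz\,dw$$
*satisfies $\|I^L-\hat I^L\|_{C^k(K)}=O(\delta^\infty)$ for every $k$.*

*Proof.* Execute the trace symbolically, replacing the first factor of the $i$-th product by an indeterminate $u_i$. This gives polynomials $\tilde X,\tilde g_j,\tilde h$ in $(\theta,z,u)$. The replaced factor is a polynomial $b_i(\theta,z,u_1,\dots,u_{i-1})$. Since (1) is an exact identity,
$$I^L=\lambda^q\sum_{u\in\Lambda^q}H(\theta,u),\qquad H=\int\varphi_\varepsilon(\tilde X)\prod_js_j(\tilde g_j)\,N_\varepsilon(\tilde h)\,N_\tau(u-b)\,\gamma(z)\,dz .$$
For $q=0$ there is nothing more to prove.

By the triangular form of $b$, the vector $u$ is a polynomial in $(\theta,z,u-b)$. The Gaussian factors in $z$ and $u-b$ therefore absorb any power of $|u|$. For every multi-index $\alpha$ in $(\theta,u)$ and every $N$, this gives
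$$|\partial^\alpha H|\le C_{\alpha,N}\,\tau^{-|\alpha|-q-r}(1+|u|)^{-N}.$$

Consider a $\theta$-derivative of order at most $k$, and let $N>q$. Extending the sum to $(\lambda\mathbb Z)^q$ costs $O(\tau^{-k-q-r}\delta^{N-q})$. By Poisson summation and $N$ integrations by parts, replacing this sum by $\int H\,du$ costs $O(\tau^{-k-q-r}(\lambda/\tau)^N)$. Since $\lambda/\tau=\delta$ and $N$ is arbitrary, both errors are $O(\delta^\infty)$.

Finally, substitute $u-b=\tau w$. This change of variables is triangular, with Jacobian $\tau^q$. It makes $\tilde X,\tilde g_j,\tilde h$ polynomials in $(\theta,z,\tau w)$, which reduce to $X,g_j,h$ at $\tau w=0$. ∎

**Lemma 4.** *There is $c>0$, independent of $\varphi$, such that $\int_K|I^L-I|\,d\theta\le Ce^{-cL}$.*

*Proof.* By Lemma 3 we may start from $\hat I^L$. Move $(\hat X,\hat g_j,\hat h)$ to $(X,g_j,h)$ along a line segment. By Lemma 1 and (2), the derivative of the integrand along the segment is at most
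$$\big(\tau+L^3\tau/\delta+\tau/\varepsilon\big)\,W\omega(h)\,\gamma(z)\gamma(w).$$
By Lemma 2(b), the integral changes by $O(\delta)$.

Next apply Lemma 2(c) to $F=\varphi_\varepsilon(X)\prod_js_j(g_j)$, with $B=L^3/\delta$. This replaces $N_\varepsilon(h)\gamma\,dz$ by $dM_\theta$, at cost $O(L^3\delta)$.

Finally use $|\varphi_\varepsilon(X)-\varphi(X)|\le\varepsilon W$, Lemma 1(a) and (b), and $\mathbf 1[|g_j|>1/\delta]\le\delta W$. We obtain
$$|I^L-I|\le CL^3\delta+\sum_j\int_{0<|g_j|<2\delta}W\,dM_\theta .$$
Lemma 2(d) completes the proof. ∎

The next lemma constructs the coordinates announced in Example 2. Let $Q$ be the cube $(-1,1)^m$ with the coordinate hyperplanes removed.

**Lemma 5.** *Let $f_1,\dots,f_l$ be polynomials in $(\theta,z)$. There is a proper algebraic set $Z\subset\mathbb R^p$ such that every $\theta_0\notin Z$ has a compact box neighbourhood $K$ with the following property. There are finitely many smooth maps $\zeta_i:K\times Q\to\mathbb R^m$, injective in $v\in Q$, and smooth functions $\chi_i:K\times Q\to[0,1]$ with bounded derivatives of each order, such that, with $J_i=|\det D_v\zeta_i|$,*
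$$\int_{\mathbb R^m}G\,dz=\sum_i\int_QG(\zeta_i)\,\chi_iJ_i\,dv\qquad\text{for all integrable }G\text{ and all }\theta\in K.\tag{5}$$
*Moreover, $J_i\le C(1+|\zeta_i|^2)^m$, and for every $\alpha$, at fixed $v$,*
$$|\partial_\theta^\alpha[f_j(\theta,\zeta_i)]|\le C_\alpha|f_j(\theta,\zeta_i)|,\qquad|\partial_\theta^\alpha J_i|\le C_\alpha J_i,\qquad|\partial_\theta^\alpha\zeta_i|\le C_\alpha(1+|\zeta_i|^2).\tag{6}$$

*Proof.* We may discard the $f_j$ that vanish identically. Compactify $\mathbb R^m$ to the sphere $\mathbb S=\{(y_0,y):y_0^2+|y|^2=y_0\}$ by
$$(y_0,y)=\frac{(1,z)}{1+|z|^2}.$$
Then $z=y/y_0$ and $dz=y_0^{-m}\,d\mathrm{vol}_{\mathbb S}$. For a large integer $e$, each $F_j=y_0^ef_j(\theta,y/y_0)$ is a polynomial. Apply (F4) to $F=y_0\prod_jF_j$ on $V=\mathbb R^p\times\mathbb S$. The induced map $\theta:Y\to\mathbb R^p$ is proper, because $\mathbb S$ is compact. The map $\rho$ is surjective, because its image is closed and dense.

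By (F1), some proper algebraic set $Z$ contains the critical values of $\theta$ on $Y$ and on every intersection of the hypersurfaces $D_i$. Let $\theta_0\notin Z$, and take a point of $Y$ above $\theta_0$. At this point, $\theta_1,\dots,\theta_p$ and the local equations of the $D_i$ through it have independent differentials. We complete them to analytic coordinates $(\theta,v)$, in which each of these $D_i$ is a coordinate hyperplane of $v$.

In such coordinates, $F\circ\rho$ and the Jacobian of $\rho$ are units times monomials in $v$ alone. By unique factorization of analytic germs, so are $y_0\circ\rho$ and each $F_j\circ\rho$.

Cover the compact fibre above $\theta_0$ by finitely many such coordinate boxes. Choose each to be relatively compact in a chart where these factorizations hold, and rescale so that $v\in(-1,1)^m$. Let $\chi_i$ be a subordinate partition of unity near the fibre. By properness, the $\chi_i$ sum to $1$ above a small box $K$ around $\theta_0$.

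In the $i$-th chart put $\zeta_i=(y/y_0)\circ\rho$. On $K\times Q$ we have $F\circ\rho\ne0$, so $\zeta_i$ is defined and is injective in $v$. For each $\theta\in K$, the function $F(\theta,\cdot)$ does not vanish identically, so its zero set in $\mathbb S$ is null. The change-of-variables formula gives (5).

Since $\rho$ preserves $\theta$, its Jacobian equals the Jacobian of its restriction to a fibre. Thus $J_i$ is $y_0^{-m}$ times the absolute value of that Jacobian, which gives the bound on $J_i$. Both $J_i$ and $f_j(\theta,\zeta_i)=y_0^{-e}F_j$ have the form $\pm a(\theta,v)v^\beta$, with $a$ a unit, $\beta\in\mathbb Z^m$, and a sign independent of $\theta$. Differentiation in $\theta$ acts only on $a$, which proves the first two bounds in (6). Similarly, $|\partial_\theta^\alpha y_0^{-1}|\le Cy_0^{-1}=C(1+|\zeta_i|^2)$. Since $y\circ\rho$ has bounded derivatives, the third bound follows. ∎

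**Lemma 6.** *Apply Lemma 5 to the $g_j$ and the components of $h$, and suppose that $K$ consists of regular parameters. For admissible $\varphi$ and every $k$, there is $C$ such that $\|I^L\|_{C^k(K)}\le CL^C$.*

*Proof.* By Lemma 3 it suffices to bound $\hat I^L$. Rewrite its $z$-integral by (5). In each chart, put $z=\zeta_i(\theta,v)$ and differentiate in $\theta$ at fixed $(v,w)$.

Let $f$ be a guard or a component of $h$. By (6) and the form of $\hat f-f$,
$$|\partial_\theta^\alpha\hat f|\le C|f|+\tau W\le W\,(|\hat f|+\tau).$$
By the chain rule, $\partial_\theta^\alpha s_j(\hat g_j)$ is a finite sum of terms, each equal to $s_j^{(l)}(\hat g_j)$ times $l$ derivatives of $\hat g_j$. Since $\tau\le\delta$, Lemma 1(c) gives
$$|\partial_\theta^\alpha s_j(\hat g_j)|\le L^CW .$$
In the same way, (2) and $\tau\le\varepsilon$ give
$$|\partial_\theta^\alpha N_\varepsilon(\hat h)|\le W\omega(\hat h)\le W\omega(h).$$
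The derivatives of $\varphi_\varepsilon(\hat X)$, $\gamma(\zeta_i)$ and $\chi_iJ_i$ are bounded by $W$, $W\gamma(\zeta_i)$ and $CJ_i$, respectively. Every derivative of the integrand of order at most $k$ is therefore bounded by
$$L^C\,W\omega(h)\,\gamma(\zeta_i)\gamma(w)\,J_i .\tag{7}$$

For fixed $L$, the function $\omega$ is bounded and $J_i\le C(1+|\zeta_i|^2)^m$. So (7) is at most a constant times $(1+|w|)^C\gamma(w)$, which is integrable on $Q\times\mathbb R^q$ and independent of $\theta$. This justifies differentiation under the integral sign.

Now integrate (7) and change variables back to $z$, using the injectivity of $\zeta_i$. By Lemma 2(b), the result is at most $CL^C$. ∎

*Proof of Theorem 2.* For (i), apply Lemma 4 with $K=\{\theta\}$ to each trace, sum with the weights $\pi_t$, and normalize. The approximate total masses are positive and converge to a positive limit.

For (ii), let $Z$ be a proper algebraic set containing the sets given by Lemma 5 for all traces. By (F1), we may also require $Z$ to contain the boundary of the semialgebraic set of regular parameters. A valid $\theta_0\notin Z$ then has a box neighbourhood $K$ on which Lemmas 4 and 6 hold for every trace.

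For smooth $f$ and $0<a\le1$ we have the standard interpolation inequality
$$\|f\|_{C^k(K)}\le C\big(a^{-k-p}\|f\|_{L^1(K)}+a^{k+p}\|f\|_{C^{2k+p}(K)}\big).\tag{8}$$
Indeed, each point of $K$ lies in a copy of $K$ scaled by $a$ and contained in $K$. On that copy, $f$ differs from its Taylor polynomial of degree $2k+p-1$ at the point by at most $Ca^{2k+p}\|f\|_{C^{2k+p}}$. Rescaling and the equivalence of norms on polynomials give (8).

Apply (8) to $f=I^{L+1}-I^L$, with $a^{k+p}=e^{-cL/2}$ and $c$ as in Lemma 4. By Lemmas 4 and 6,
$$\|I^{L+1}-I^L\|_{C^k(K)}\le CL^Ce^{-cL/2}\le C'e^{-cL/3}.$$
So $I^L$ converges in every $C^k(K)$ at rate $e^{-cL/3}$, and the exponent depends on neither $k$ nor $\varphi$. By Lemma 4 applied to single points, the limit is $I$ everywhere on $K$.

Multiplying by the polynomials $\pi_t$ proves the claim for masses. The exact total mass is now continuous on $K$ and positive at $\theta_0$. After shrinking $K$ it is bounded below, and the quotient rule proves the claim for $E$. ∎

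### B.3 Proof of Corollary 1

By Theorem 2(ii) and the chain rule, $\|J^L-J\|_{C^2}=O(e^{-cL})$ on a ball around $\theta^*$. This gives (i). In (ii), after shrinking the ball, $J^L$ is strongly convex on it with a constant independent of large $L$. Its minimizer on the ball is therefore unique and lies within $C|\nabla J^L(\theta^*)|=O(e^{-cL})$ of $\theta^*$. ∎

### B.4 Proof of Theorem 3

For each $L$ only finitely many traces are kept, so the proof of Theorem 1 applies as soon as one of them has positive weight.

Unfold $P$ into its execution tree. Give each observation a second branch, carrying the complementary guard and ending in a rejecting leaf. Let $m_t$ and $m_t^L$ be the exact and approximate masses of a leaf $t$. By hypothesis, $\sum_tm_t=1$.

One step multiplies the total approximate mass by at most $1+C\delta$. For guards this is Lemma 1(b). For products it follows from $\sum_{u\in\Lambda}\lambda N_\tau(x-u)\le1+\lambda/\tau$. The leaves of depth at most $L$ therefore have total approximate mass at most $(1+C\delta)^L$, which tends to $1$.

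Given $\eta>0$, choose finitely many leaves with total exact mass greater than $1-\eta$. By Lemma 4 with $K=\{\theta\}$, their masses and their integrals of bounded Lipschitz functions converge. The other leaves of depth at most $L$ then have approximate mass at most $\eta+o(1)$. Letting $\eta\to0$ shows that the unnormalized output converges weakly. Its limit has positive mass, so the normalized output converges as well. ∎

### B.5 Proof of Theorem 4

**(i)** Put $\ell=\log(1/\eta)$, $\sigma=\eta^{1/(2T+2)}$ and $b=\sqrt\sigma$. We may assume $N\le\ell^{2T}$. Let $f$ and $g$ be the densities of $[\![P]\!]*N_\sigma$ and $\nu*N_\sigma$. The supremum and the Lipschitz constant of $N_\sigma$ are at most $\sigma^{-T-1}$, so $\|f-g\|_\infty\le\eta^{1/2}$. With $\Phi$ the standard normal distribution function,
$$f(x)=\prod_jf_0(x_j)\,\Phi\Big(\frac{x_j}{\sigma\sqrt{1+\sigma^2}}\Big),\qquad f_0=2N_{\sqrt{1+\sigma^2}}\le0.8 .$$
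For small $\eta$, the factor $\Phi(\cdot)$ is within $\eta$ of $0$ when $x_j\le-b$, and within $\eta$ of $1$ when $x_j\ge b$. Hence $g\le1$ everywhere, and $g\le2\eta^{1/2}$ wherever some $x_j\le-b$.

Consider a weighted component of $g$ with mean $\mu$, covariance $\Sigma$ and maximum $A$. Since the weights are nonnegative, $A\le1$. Call the component *significant* if $A>\eta^{1/4}$. Its maximum on the hyperplane $x_j=a$ is $A\exp(-(a-\mu_j)^2/(2\Sigma_{jj}))$. The bound on $g$ for $x_j\le-b$ therefore shows that every significant component satisfies
$$\mu_j+b>0,\qquad\Sigma_{jj}\le3(\mu_j+b)^2/\ell\qquad\text{for all }j.\tag{9}$$

Let $\rho$ range over the vectors whose entries are powers of $16$ in $[2b,1]$. There are at least $c\ell^T$ of them. Define the box
$$Q_\rho=\{x:\ \rho_j\le x_j+b\le2\rho_j\text{ for all }j\}.$$
Assign to $\rho$ the significant components with $\rho_j/2\le\mu_j+b\le4\rho_j$ for all $j$. Let $n_\rho$ be their number and $G_\rho$ their sum. No component is assigned twice.

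For a significant component not assigned to $\rho$, some $j$ satisfies $|x_j-\mu_j|\ge(\mu_j+b)/2$ throughout $Q_\rho$. By (9), the component is at most $e^{-\ell/24}$ there. Since $N\le\ell^{2T}$, for small $\eta$ we get
$$\Big|G_\rho(x)-\prod_jf_0(x_j)\Big|\le e^{-\ell/30}\quad\text{on }Q_\rho.\tag{10}$$

As $f_0$ is bounded below on $[0,2]$, the mass of $G_\rho$ is at least $c\prod_j\rho_j$. By (9) and Hadamard's inequality, each assigned component has mass
$$A(2\pi)^{T/2}\sqrt{\det\Sigma}\le C\ell^{-T/2}\prod_j\rho_j .$$
Thus $n_\rho\ge c\ell^{T/2}$, and summing over $\rho$ gives $N\ge c\ell^{3T/2}$.

**(ii)** Let $T=1$, fix $\rho$, and put
$$V=\frac{50\rho^2}{\ell},\qquad\xi=\frac{\ell}{40\rho},\qquad\beta=1-\frac V{1+\sigma^2}.$$
Convolving the nonnegative function $q_0(y)=2N_{\sqrt{1+\sigma^2-V}}(y)(1+\cos\xi y)$ with $N_{\sqrt V}$ gives
$$q(x)=f_0(x)\big(1+e^{-\beta\ell/64}\cos\beta\xi x\big).$$
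For large $\ell$, the oscillation of $q$ about $f_0$ exceeds the error in (10). So $q-G_\rho$ changes sign at least $\beta\ell/(40\pi)-2$ times on $Q_\rho$.

By (9), the assigned variances can be ordered as $V>v_1\ge\dots\ge v_{n_\rho}>0$. We build $q-G_\rho$ from $q_0$ as follows. Convolve with a Gaussian of variance $V-v_1$, and subtract the weighted point mass at the first mean. Then convolve with variance $v_1-v_2$, subtract the second point mass, and continue, ending with a convolution of variance $v_{n_\rho}$. Each subtraction adds at most two sign changes, and by (F5) the convolutions add none. Hence $2n_\rho\ge\beta\ell/(40\pi)-2$. Summing over $\rho$ gives $N\ge c\ell^2$.

**(iii)** The arc $\Gamma=\{(a,a^2):|a|\le1\}$ has exact probability greater than $0.68$. The test function $(10\eta-\operatorname{dist}(x,\Gamma))_+$ shows that $\nu$ gives mass at least $0.58$ to the $10\eta$-neighbourhood of $\Gamma$. On this neighbourhood, $|x_2-x_1^2|\le40\eta$.

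Consider a component in which $x_1$ has variance $v>0$. Write $x_1=\mu_1+\sqrt v\,G$ and $x_2=aG+G'$, where $G$ is standard Gaussian and independent of $G'$. Given $G'$, the quantity $x_2-x_1^2$ is quadratic in $G$ with leading coefficient $-v$. It therefore lies in $[-40\eta,40\eta]$ with probability at most $C\sqrt{\eta/v}$. Choose $C_1$ so that this is at most $1/4$ whenever $v\ge C_1\eta$. The components with $v<C_1\eta$ then have total weight at least $0.33$.

Let $\mathcal M$ be the set of first coordinates of their means, and put $w=2\sqrt{C_1\eta}$. The test function $(w-\operatorname{dist}(x_1,\mathcal M))_+$ has $\nu$-integral at least $0.33\cdot0.68\cdot w/2\ge w/10$. Its exact integral is at most $Nw^2$. Hence $Nw^2\ge w/10-\eta$, and so $N\ge c\,\eta^{-1/2}$. ∎
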